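# Local statistics of eigenvalues and eigenvectors of non-Hermitian structured random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\times N$ matrices $H=M+LJR$, where $J$ has independent standard complex Gaussian entries, $M$ is arbitrary, and $L,R$ are arbitrary invertible matrices. Our results concern points of the spectrum where an explicit parameter $g$, which counts the modes mixed by $J$, tends to infinity. Under this condition alone we find the law of an eigenvector: it is Gaussian with an explicit quadratic bias. If, in addition, two explicit functions stay bounded in the window considered, we identify every local limit of the eigenvalue process and show that it is determined by a family of traces. A criterion checked at one point yields Ginibre statistics. Other limits also occur, among them the zeros of the Gaussian entire function. For $M=0$ and Gaussian diagonal weights of size $N^\gamma$, we obtain Ginibre statistics with fractal eigenvectors for $0<\gamma<1$ and a different point process with localized eigenvectors at $\gamma=1$.

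## 1. Introduction

Random matrix theory is most complete for ensembles without a preferred basis. Matrices met in applications usually have one, and a standard way to include it is the model

$$H=M+LJR. \tag{1}$$

Here $J$ is random, while the deterministic matrices $M,L,R$ describe the mean and the correlations of rows and columns. Ahmadian, Fumarola and Miller [2] studied (1) as a model of neural networks and computed its limiting density, extending a formula of Khoruzhenko [3]. Exact densities were found in [4], and a local law for $M=0$ in [5].

Truong and Ossipov [1] asked how such structure changes the eigenvectors. They treated the Hermitian case with diagonal $L=R$ and $M$ by supersymmetry. They found Gaussian components and, for large random weights, fractal eigenvectors. We answer their question for the non-Hermitian model that motivated it, and we also determine the local statistics of its eigenvalues. Throughout, $J$ has independent standard complex Gaussian entries and $L,R$ are invertible. The matrices $M,L,R$ need not be normal, bounded or well conditioned, and need not commute.

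The closest local results concern scalar $L$ and $R$. Ginibre correlations were proved under various regularity assumptions on $M$ by Maltsev and Osman [6], Zhang [7], and Afanasiev, Shcherbina and Shcherbina [8]. Gaussian eigenvectors were obtained in [9]. The law of the eigenvalue condition numbers was found in [10, 11] and shown to be universal in [12]. Gaussian block band matrices are studied in [13]. We know of no local limit theorem for general $M,L,R$.

Our first result, Theorem 1, gives the density and the law of an eigenvector whenever one number $g$ is large. It is uniform over all $M,L,R$.

The main result, Theorem 2, concerns the eigenvalue process. The structure is encoded in an explicit matrix function $K$ and a scalar function $t$. If $g\to\infty$ and these functions stay bounded, the eigenvalues behave as the zeros of $\det(J_1+J_2\hat K)$, where $J_1,J_2$ are independent Ginibre matrices and $\hat K$ is built from $K$ and $t$. This gives a criterion for Ginibre statistics and describes what replaces them.

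We use the Kac–Rice formula, applied to non-Hermitian eigenvectors by Fyodorov [14], and the duality for characteristic polynomials [15, 16]. Combining this duality with conditioned Gaussian vectors follows [6]. Determinants of Gaussian matrix functions were studied by Krishnapur [17], and our comparison is a non-Hermitian relative of Brouwer's replacement of Gaussian by Lorentzian ensembles [18].

The step that makes arbitrary structure tractable is to apply Kac–Rice to solutions of linear systems instead of eigenvectors. This produces a probability density, so the saddle-point analysis is needed only on compact sets. The eigenvalues are then recovered as singularities of the norm of the resolvent.

Section 2 treats the density and the eigenvectors, and Section 3 the eigenvalue process. Section 4 is devoted to $M=0$. Two lemmas are proved in the appendices.

## 2. Density of states and moments of the eigenvectors

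The eigenvalues of $H$ are the zeros of $\det Y(z)$, where

$$Y(z)=J+A(z),\qquad A(z)=L^{-1}(M-z)R^{-1},\qquad B=A'(z).$$

Theorems 1 and 2 hold for any holomorphic matrix function $A(z)$. We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

Fix a point where $\operatorname{Tr}(A^*A)^{-1}\in(1,\infty]$. Define $u>0$ and $g$ by

$$G=(A^*A+u)^{-1},\quad \tilde G=(AA^*+u)^{-1},\quad \operatorname{Tr}G=1,\quad g=u^2\operatorname{Tr}G^2. \tag{2}$$

Then $u^2/N\le g\le u\le N$. For $H=J/\sqrt N$ one has $g=N(1-|z|^2)^2$. In that case $g\to\infty$ says exactly that $z$ lies many level spacings inside the spectrum.

Put

$$\dot K=\sqrt u\,\tilde G^{1/2}BG^{1/2},\qquad \dot t=\frac{u}{\sqrt g}\operatorname{Tr}G^2A^*B,\qquad \pi\rho=\|\dot K\|_2^2+|\dot t|^2. \tag{3}$$

Direct differentiation shows that $\rho$ has the form of the density in [2]:

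$$\rho=\frac1{4\pi}\Delta\Phi(A(z)),\qquad \Phi(A)=\max_{u\ge0}\,[\log\det(A^*A+u)-u]. \tag{4}$$

Let $\rho_N(z)$ be the mean number of eigenvalues per unit area. Let $\langle\cdot\rangle_z$ be the average over eigenvalues located at $z$, that is, the Palm average. Write a unit null vector of $Y(z)$ as $v=G^{1/2}\xi$. Then $\psi=R^{-1}v$ is a right eigenvector of $H$. We call a function $h$ *tame* if $|h(x)|+\|\nabla h(x)\|\le C(1+\|x\|)^C$ with $C$ independent of $N$.

**Theorem 1.** *As $g\to\infty$, uniformly in all the data, $\rho_N=(1+o(1))\rho$. If $B\neq0$, $\|T\|_2\le1$, and $h$ is tame and invariant under multiplication of its argument by a phase, then*

$$\langle h(T\xi)\rangle_z=\mathbb E\left[\frac{\|\dot K\xi\|^2+|\dot t|^2}{\pi\rho}\,h(T\xi)\right]+o(1), \tag{5}$$

*where on the right $\xi$ is a standard complex Gaussian vector.*

Set $C_R=R^{-1}GR^{-*}$ and $C_L=L^{-*}\tilde GL^{-1}$. The choice $T=R^{-1}G^{1/2}/\sqrt{\operatorname{Tr}C_R}$ describes the whole eigenvector. A single normalized row gives, for each integer $p\geq1$,

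$$\langle|\psi_n|^{2p}\rangle_z=p!\,(C_R)_{nn}^p\left[1+p\,\frac{u\,(C_RC_LC_R)_{nn}}{\pi\rho\,(C_R)_{nn}}+o(1)\right]. \tag{6}$$

The first factor is the counterpart of the moment formula of [1]. The correction matters when a few directions carry a finite part of the density. Left eigenvectors are covered by applying the theorem to $H^*$, which exchanges $C_R$ and $C_L$.

### 2.1. Coordinates and two lemmas

The law of $J$ is bi-unitarily invariant, so we may take $A$ diagonal and non-negative. Define the diagonal matrices

$$c=\sqrt u\,G^{1/2},\qquad s=AG^{1/2},\qquad q=c^2,\qquad S=cs.$$

Then $c^2+s^2=1$, $\operatorname{Tr}q=u$ and $\operatorname{Tr}q^2=g$. To vectors $x,y$ associate $\xi,\nu$ by

$$\sqrt u\,x=c\xi-s\nu,\qquad y=s\xi+c\nu. \tag{7}$$

This is a rotation of $(\sqrt u\,x,y)$. It gives $Jx+y=E\xi+E'\nu$, where $E=Jc/\sqrt u+s$ and $E'=-Js/\sqrt u+c$.

For an $N\times N$ matrix $K$ put

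$$f(K)=\det(E+E'K),\qquad t(K)=g^{-1/2}\operatorname{Tr}SK .$$

Given $K_1,\dots,K_k$, we write $\mathbf K=\bigoplus_aK_a$ and $\mathbf t=\operatorname{diag}(t(K_a))$. Matrices $U\in U(k)$ act on the block index, and $dU$ is Haar probability measure.

**Lemma 1.** *Fix $k$, and suppose that $\|K\|_2+|t(K)|$ is bounded for $K=K_a,K'_a$. Then, uniformly as $g\to\infty$,*

$$\frac1{\mathcal N_k}\mathbb E\prod_{a=1}^k f(K_a)\overline{f(K'_a)}=e^{\frac12\operatorname{Tr}(\mathbf t^2+\mathbf t'^{*2})}\int e^{\operatorname{Tr}\mathbf t'^*U\mathbf tU^*}\det(1+\mathbf K'^*U\mathbf KU^*)\,dU+o(1).$$

*Here $\mathcal N_k=c_ke^{-ku}(u/\sqrt g)^{k^2}$, where $c_k$ depends only on $k$ and $c_1=\sqrt{2\pi}$.*

We shall also meet bordered determinants. For $N\times k$ matrices $\nu,\omega$ and a $k\times k$ matrix $\gamma$, let

$$f(K;\nu,\omega,\gamma)=\det\begin{pmatrix}E+E'K&E'\nu\\ \omega^*&\gamma\end{pmatrix}=\det\gamma\; f(K-\nu\gamma^{-1}\omega^*). \tag{8}$$

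This is a polynomial in $\gamma$. It therefore equals its mean over the circle $\gamma+(\|\gamma\|+1)e^{i\vartheta}$, on which the inverse has norm at most one. For bounded $\nu,\omega$, the perturbation of $K$ is then bounded and changes $t$ by $O(g^{-1/2})$. So Lemma 1 applies to

$$\mathcal J=\mathcal N_k^{-1}\,\mathbb E\prod_{a=1}^k|f(K_a;\nu^a,\omega_a,\gamma_a)|^2. \tag{9}$$

In particular $\mathcal J$ is bounded on bounded sets of $(\nu^a,\omega_a,\gamma_a)$. Being a polynomial of bounded degree, it grows at most polynomially, uniformly in $N$. For $k=1$ and $K=0$, (8) is linear in $(\gamma,\nu\omega^*)$, and homogeneity gives

$$\mathcal J=(1+o(1))\left(|\gamma|^2+\|\nu\|^2\|\omega\|^2\right) \tag{10}$$

uniformly in all arguments.

For a positive $k\times k$ matrix $P$, let $\mathbb E_P$ be the average over $N\times k$ matrices $\xi$ with density $\pi^{-Nk}(\det P)^{-N}e^{-\operatorname{Tr}P^{-1}\xi^*\xi}$. Put $\Xi_0=(\xi^*q\xi-uP)/\sqrt g$.

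**Lemma 2.** *(a) As $g\to\infty$, locally uniformly in $P$, the law of $\Xi_0$ converges to that with density $\mathrm{const}_k\,(\det P)^{-k}e^{-\frac12\operatorname{Tr}(P^{-1}\Xi)^2}$. If $h$ is tame, $\|T\|_2$ is bounded and $\chi$ is Lipschitz, then*

$$\operatorname{Cov}\big(h(T\xi),\chi(\Xi_0)\big)=O(g^{-1/2}).$$

*(b) Let $z$ be a standard complex Gaussian vector and $\mathcal P$ a polynomial in $z,\bar z$ of degree at most $d$. Let $\mathfrak q$ be the sum of a real affine function and a Hermitian form $z^*\Lambda z$, with $\|\Lambda\|_2\ge\theta/C$ and $\|\Lambda\|\le C\theta/\sqrt g$. For every $m$ and all $g\ge g_0(d,m,C)$,*

$$|\mathbb E\,\mathcal Pe^{i\mathfrak q}|\le C'(d,m,C)\,(1+\theta)^{-m}\,\mathbb E|\mathcal P|.$$

For $k=P=1$, Fourier inversion in (b) gives

$$|\mathbb E[\mathcal P\,\delta(\Xi_0)]|\le C\,\mathbb E|\mathcal P|. \tag{11}$$

Delta functions below denote integrals over compact regular level sets. These are continuous in the level, so Fourier inversion holds pointwise.

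### 2.2. Proof of Theorem 1

We use the Kac–Rice formula [19, Ch. 6]. Let $V$ be a smooth Gaussian field between spaces of equal dimension, non-degenerate at each point. Then its zeros are almost surely non-degenerate. Their intensity at $x$ is the density of $V(x)$ at zero times the conditional mean, given $V(x)=0$, of the absolute Jacobian.

For the field $(z,[v])\mapsto Y(z)v$ this gives

$$\rho_N\langle h\rangle_z=\pi^{-N-1}\int h\,e^{-\|Av\|^2}\,\mathbb E\left|\det\begin{pmatrix}Y&Bv\\v^*&0\end{pmatrix}\right|^2\delta(\|v\|^2-1)\,d^{2N}v .$$

No conditioning is needed, because the determinant does not depend on $Yv$.

Substitute $v=c\xi/\sqrt u$, so that $\|Av\|^2=\|\xi\|^2-u$. Absorb the Jacobian by multiplying the first block column by $c/\sqrt u$. Since $Bv=E\,sBv+E'cBv$, a column operation and multiplication of the last row by $u/\sqrt g$ produce (8), with $K=0$ and

$$\nu=\dot K\xi,\qquad \omega=q\xi/\sqrt g,\qquad \gamma=-\xi^*S\dot K\xi/\sqrt g .$$

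The powers of $u/\sqrt g$ cancel, leaving

$$\pi\rho_N\langle h\rangle_z=\sqrt{2\pi}\;\mathbb E[h\,\mathcal J\,\delta(\Xi_0)]. \tag{12}$$

If $B=0$ both densities vanish. Otherwise rescale $z$ so that $\pi\rho=1$, and let $\varpi=\|\dot K\xi\|^2+|\dot t|^2$. In every $L^p$ we have $\|\omega\|^2\to1$ and $\gamma+\dot t\to0$. By (10), $\mathcal J-\varpi\|\omega\|^2\to0$ in $L^2$. Cauchy–Schwarz and (11) allow us to replace $\mathcal J$ by $\varpi\|\omega\|^2$ in (12).

Integration by parts along the vector field $\omega$ gives

$$\mathbb E[\varpi h\|\omega\|^2\delta(\Xi_0)]=\mathbb E[\varpi h\max(\Xi_0,0)]-\tfrac12\mathbb E[1_{\Xi_0>0}\,\partial_\omega(\varpi h)].$$

The last term is $O(g^{-1/2})$, because $T\omega$ and $\dot K\omega$ are. By Lemma 2(a), the first is $(2\pi)^{-1/2}\mathbb E[\varpi h]+o(1)$. Taking $h=1$ gives the density, and (5) follows. ∎

## 3. Local statistics of the eigenvalues

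Let $A(\zeta)$ be holomorphic on a domain $\Omega\ni0$. For (1) we take $z=z_0+\delta\zeta$, with any scale $\delta=\delta_N$. Compute $u,G,\tilde G,g$ at $A=A(0)$ and define

$$K(\zeta)=\sqrt u\,\tilde G^{1/2}\big(A(\zeta)-A\big)\big(u+A^*A(\zeta)\big)^{-1}G^{-1/2},\qquad t(\zeta)=\sqrt{u/g}\,\operatorname{Tr}GA^*K(\zeta). \tag{13}$$

In the coordinates (7), the relation $y=A(\zeta)x$ reads $\nu=K(\zeta)\xi$. Thus $A(\zeta)=\sqrt u\,(s+cK)(c-sK)^{-1}$ and $t(\zeta)=t(K(\zeta))$.

By the *invariants* we mean the numbers

$$\operatorname{Tr}K(\zeta_1)^*K(\zeta_2)+\overline{t(\zeta_1)}\,t(\zeta_2),\qquad \operatorname{Tr}\prod_{j=1}^mK(\zeta_{2j-1})^*K(\zeta_{2j})\quad(m\ge2). \tag{14}$$

Let $\mu_N$ be the counting measure of the zeros of $\det(J+A(\zeta))$. Convergence of measures is vague convergence on $\Omega$.

**Theorem 2.** *Suppose that $g\to\infty$. Suppose that on each compact subset of $\Omega$, for large $N$, (13) is defined and $\|K\|_2+|t|$ is uniformly bounded.*

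*(a) The sequence $\mu_N$ is tight. Along every subsequence it has the same limits in law as the zero process of*

$$\det\big(J_1+J_2\hat K(\zeta)\big),\qquad \hat K=K\oplus N^{-1/2}t\,I_N, \tag{15}$$

*where $J_1,J_2$ are independent Ginibre matrices. One may instead use any holomorphic square $\hat K$ of size $r\to\infty$, with $\hat K(0)=0$ and $\|\hat K\|_2$ locally uniformly bounded, such that $(\hat K,0)$ has the invariants (14) up to $o(1)$. The mean density of a limit is the distributional limit of*

$$\frac1{4\pi}\Delta\left[\log\det(1+K^*K)+|t|^2\right]. \tag{16}$$

*(b) If the invariants converge pointwise, then $\mu_N$ converges in law, and the limit depends only on their limits.*

For an eigenvalue $z_j$ of $H$ with right and left eigenvectors $\psi_j,\varphi_j$, define the squared condition number and its weighted version

$$O_j=\frac{\|\psi_j\|^2\|\varphi_j\|^2}{|\varphi_j^*\psi_j|^2},\qquad o_j=\frac{\pi\rho}{u}\,\frac{\|R\psi_j\|^2\|L^*\varphi_j\|^2}{|\varphi_j^*\psi_j|^2},$$

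with $u,\rho$ evaluated at $z_0$.

**Corollary.** *For the model (1), suppose that at the point $z_0$*

$$g\to\infty,\qquad \|BG^{1/2}\|^2+\|\tilde G^{1/2}B\|^2+\frac ug\|BG\|_2^2=o(\rho). \tag{17}$$

*Then the points $\sqrt{\pi\rho}\,(z_j-z_0)$ converge to the infinite Ginibre process. With the marks $o_j$, they converge to the same marked process as for the matrix $J$ at the origin. If also $\|C_R\|=o(\operatorname{Tr}C_R)$ and $\|C_L\|=o(\operatorname{Tr}C_L)$, one may replace $o_j$ by $\pi\rho\,O_j/(u\operatorname{Tr}C_R\operatorname{Tr}C_L)$.*

A typical mark of this limit is the inverse of a Gamma variable of shape two [10, 11].

### 3.1. The norm of the resolvent

**Proposition.** *Let $g\to\infty$. Let $A_1,\dots,A_k$ have coordinates $K_a,t_a$ as in (13), with $\|K_a\|_2+|t_a|$ bounded. Put $F_a=u^{-1}\|(J+A_a)^{-1}\|_2^2$. Then $\mathbb E(\log F_a)^2$ is bounded. If two such sequences have invariants differing by $o(1)$, the Prokhorov distance between their laws of $(F_1,\dots,F_k)$ tends to zero.*

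*Step 1: change of base point.* The matrix

$$q_a:=u(A_a^*A_a+u)^{-1}=(c-sK_a)(1+K_a^*K_a)^{-1}(c-sK_a)^*$$

satisfies $\|q_a-q\|_2=O(1)$ and $\operatorname{Tr}q_a=u-2\sqrt g\operatorname{Re}t_a+O(1)$. Replace $u$ by $u(1+y/\sqrt g)$ in the concave function (4) for $A_a$. For bounded $y$, it changes by $-2y\operatorname{Re}t_a-y^2/2+o(1)$. Hence the parameters of $A_a$ satisfy $u_a/u\to1$ and $g_a/g\to1$, and

$$\Phi(A_a)=N\log u-u-\log|\det(c-sK_a)|^2+\log\det(1+K_a^*K_a)+2(\operatorname{Re}t_a)^2+o(1). \tag{18}$$

*Step 2: an exact density.* Fix vectors $b_a$, and put $x_a=(J+A_a)^{-1}b_a$ and $y_a=A_ax_a-b_a$. Collect these into $N\times k$ matrices $x,y$, and let $P=x^*x$. On the set $P>0$, Kac–Rice gives the probability density of $x$ as

$$\pi^{-Nk}(\det P)^{-N}e^{-\operatorname{Tr}P^{-1}y^*y}\;\mathbb E\Big[\prod_a|\det(J+A_a)|^2\,\Big|\,Jx+y=0\Big].$$

The conditioned matrix has the law of $J-(Jx+y)P^{-1}x^*$. Its $a$-th determinant is therefore

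$$\frac1{\det P}\det\begin{pmatrix}J+A_a&Jx+y\\x^*&x^*x\end{pmatrix}.$$

In the coordinates (7),

$$\nu_a=K_a\xi_a+\eta_a,\qquad \eta_a=-(c-K_as)b_a,\qquad y^*y=\xi^*\xi+\nu^*\nu-uP.$$

Multiply the first block column by $(c-sK_a)/\sqrt u$, which absorbs the Jacobian of the change from $x_a$ to $\xi_a$. Subtract this column times $\xi$ from the second, and multiply the last block row by $u/\sqrt g$. The result is (8) with

$$\nu^a=\nu-K_a\xi,\qquad \omega_a=\sqrt{u/g}\,(c-sK_a)^*x,\qquad \gamma_a=-\sqrt{u/g}\;x^*s\,\nu^a .$$

All factors $e^{u}$ and $u/\sqrt g$ cancel, and the density of $P$ is

$$c_k(\det P)^{-2k}\,\mathbb E_P\big[e^{-\operatorname{Tr}P^{-1}\nu^*\nu}\,\mathcal J\,\delta(\Xi)\big],\qquad \Xi=\frac u{\sqrt g}(x^*x-P). \tag{19}$$

*Step 3: asymptotics of the density.* Let the $\sqrt u\,b_a$ be independent standard Gaussian vectors. Then $\eta^*\eta\to I_k$ and $K_a^*\eta\to0$ in probability. We fix vectors $b_a$ with these two properties and keep $P$ in a compact set of positive matrices.

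Under $\mathbb E_P$, the form $\xi_a^*T\xi_b$ has mean $P_{ab}\operatorname{Tr}T$ and fluctuations $O(\|T\|_2)$ in every $L^p$. So $\nu$ and $K_a\xi$ are bounded in every $L^p$. Up to errors tending to zero in every $L^p$, we have $\omega_a=q\xi/\sqrt g$ and

$$\Xi=\Xi_0-P\mathbf t-\mathbf t^*P,\qquad \gamma_a=-P(\mathbf t-t_a),\qquad \omega_a^*\omega_b=P,\qquad K_b\omega_a=0. \tag{20}$$

Apply Lemma 1 to (9), with each $\gamma_a$ moved to its circle. The determinant in that lemma depends only on the products $K_aK_b'^*$, continuously in trace norm. By (20) we may therefore replace $K_a-\nu^a\gamma_a^{-1}\omega_a^*$ by the $N\times(N+k)$ matrix $(K_a,\ \nu^a\theta_a^{-1})$, where $\theta_a=-P^{-1/2}\gamma_a$. The factors $\det\gamma_a$ clear the denominators, and averaging returns each $\gamma_a$ to the centre of its circle.

To state the outcome, let $\nu_0$ have columns $K_a\xi_a$, and put

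$$\Gamma_a=\begin{pmatrix}K_a&\nu_0-K_a\xi\\0&P^{1/2}(\mathbf t-t_a)\\0&I_k\end{pmatrix},\qquad \mathcal I=\int e^{\operatorname{Tr}\mathbf t^*U\mathbf tU^*}\det(\Pi+\boldsymbol\Gamma^*U\boldsymbol\Gamma U^*)\,dU .$$

Here $\boldsymbol\Gamma=\bigoplus\Gamma_a$, and $\Pi$ equals $I_N\oplus0_k$ in each block. The last row of $\Gamma_a$ accounts for $\eta$. We obtain

$$\mathcal J=(\det P)^k\,e^{\operatorname{Re}\operatorname{Tr}\mathbf t^2}\,\mathcal I+o(1) \tag{21}$$

in probability, and by polynomial growth also in $L^1$. The function $\mathcal I$ is a polynomial of bounded degree in the $K_a\xi$ and their conjugates. It is bounded on bounded sets, hence tame.

Now write $\delta(\Xi)$ as a Fourier integral of $e^{i\operatorname{Tr}\Theta\Xi}$. The weight $e^{-\operatorname{Tr}P^{-1}\nu^*\nu}\le1$ turns $\mathbb E_P$ into a multiple of a Gaussian law with covariance bounded above and below. The quadratic part of $\operatorname{Tr}\Theta\Xi$ has Hilbert–Schmidt norm $(1+o(1))\|\Theta\|_2$ and operator norm $O(\|\Theta\|_2/\sqrt g)$. Lemma 2(b) thus gives an integrable bound in $\Theta$.

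For fixed $\Theta$, the average factorizes by (20), (21) and Lemma 2(a). The delta function therefore contributes the limiting density of $\Xi_0$ at $P\mathbf t+\mathbf t^*P$, namely

$$\mathrm{const}_k\,(\det P)^{-k}\exp\big(-\operatorname{Re}\operatorname{Tr}\mathbf t^2-\operatorname{Tr}P^{-1}\mathbf t^*P\mathbf t\big).$$

Consequently (19) equals $\mathcal F(P)+o(1)$ locally uniformly, where

$$\mathcal F(P)=c_k'(\det P)^{-2k}\,e^{-\operatorname{Tr}P^{-1}(1+\mathbf t^*P\mathbf t)}\;\mathbb E_P\big[e^{-\operatorname{Tr}P^{-1}\nu_0^*\nu_0}\,\mathcal I\big] \tag{22}$$

and $c'_k$ depends only on $k$.

*Step 4: only the invariants matter.* Replace $(K_a,t_a)$ in (22) by $(K_a\oplus r^{-1/2}t_aI_r,\,0)$, and let $r\to\infty$. The new rows $\xi'$ of $\xi$ satisfy $\xi'^*\xi'/r\to P$. They reproduce the term $\mathbf t^*P\mathbf t$ and the middle row of $\Gamma_a$. The new diagonal block contributes

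$$\det(1+\mathbf t^*U\mathbf tU^*/r)^r\to e^{\operatorname{Tr}\mathbf t^*U\mathbf tU^*},$$

and the new off-diagonal blocks vanish in trace norm. So both $\mathcal F$ and the invariants are recovered in the limit. It suffices to treat $\mathbf t=0$.

Pass to a subsequence along which $\operatorname{Tr}w$ converges for every non-empty product $w$ of matrices $K_a^*K_b$. The joint cumulants of the forms $\xi_a^*w\xi_b$ are polynomials in $P$ and these traces. The forms have uniformly exponential tails. Hence their joint limit law is determined by the limiting traces.

Write the determinant in $\mathcal I$ as $\det(1+X)=\sum_m\operatorname{Tr}\wedge^mX$. The $m$-th term is at most $\|X\|_1^m/m!$, and the trace norm $\|X\|_1$ is tight. Each term is a polynomial in the traces and forms just considered. Polynomial growth gives uniform integrability. Thus the limit of $\mathcal F(P)$ is determined by the invariants.

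*Step 5: logarithmic moments.* By Step 1 we may use $A_a$ as base point. Take $k=1$ and $K=0$ in (19), with any $P>0$. Lemma 2(b), applied to $\Xi/P$, and (10) bound the density by

$$CP^{-3}\,\|\eta\|^2\,(P+\|\eta\|^2)\,e^{-\|\eta\|^2/P}.$$

So $\log(P/\|\eta\|^2)$ is bounded in $L^2$.

A non-negative complex Gaussian quadratic form $V$ of mean one satisfies $\mathbb Ee^{-V/\epsilon}\le\epsilon$. Hence

$$\mathbb P(V\le\epsilon)\le e\,\epsilon . \tag{23}$$

Both $\|\eta\|^2$ and, given $J$, the ratio $P/F_a$ are such forms. It follows that $\mathbb E(\log F_a)^2$ is bounded.

*Step 6: tightness.* If all $K_a=0$, then (22) is $c_k'(\det P)^{-2k}e^{-\operatorname{Tr}P^{-1}}$. For $A=0$ and orthonormal $b_a$, the matrix $P^{-1}$ is a Schur complement of $JJ^*$. It is exactly a $k\times k$ Wishart matrix with $k$ degrees of freedom. So $c'_k$ is the constant that normalizes this density.

Therefore $P$ converges to the inverse Wishart law whenever all the matrices $A_a$ equal the base point. Apply this with base point $A_a$. Let $\sigma_1\le\sigma_2\le\dots$ be the singular values of $J+A_a$. Then $u^{-1}\sum_{i\ge k}\sigma_i^{-2}$ is bounded away from zero in probability, since otherwise $P$ would be close to rank $k-1$ with non-vanishing probability.

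Return to general $A_1,\dots,A_k$. Given $J$ and all $b_{a'}$ with $a'\neq a$, the squared distance from $x_a$ to the span of the other columns is a Gaussian quadratic form. Its mean is at least $u^{-1}\sum_{i\ge k}\sigma_i^{-2}$. By (23) and Step 5, $P$ is tight in the open cone $P>0$.

Steps 3 and 4 now show that the two laws of $P$ are asymptotically equal. Finally, repeat each $A_a$ in the list $m$ times. The mean of the corresponding diagonal entries of $P$ is $F_a(1+O(m^{-1/2}))$ in probability. Letting $m\to\infty$ after $N\to\infty$ proves the Proposition. ∎

### 3.2. Proof of Theorem 2

Put $F_N(\zeta)=u^{-1}\|Y(\zeta)^{-1}\|_2^2$. Since $Y^{-1}=\operatorname{adj}Y/\det Y$,

$$\frac1{4\pi}\Delta\log F_N=\kappa_N-\mu_N,\qquad \kappa_N=\frac1{4\pi}\Delta\log\|\operatorname{adj}Y\|_2^2\ \ge0. \tag{24}$$

Hats will denote the same objects for the $r\times r$ matrix $\hat Y=J_1+J_2\hat K$.

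*The fields agree.* Given $J_2$, the matrix $\hat Y$ is one of our models, with base point $0$. It has $u=g=r$, coordinates $J_2\hat K/\sqrt r$, and $t=0$. The matrices

$$\hat K(\zeta_1)^*(J_2^*J_2/r-1)\hat K(\zeta_2)$$

have trace and Hilbert–Schmidt norm $O(r^{-1/2})$ in $L^2$. So the invariants of the two models differ by $o(1)$ in probability. By the Proposition, $F_N$ and $\hat F_N$ have asymptotically equal finite-dimensional laws.

At each point $\hat Y=J_3\Lambda$, where $J_3$ is Ginibre and $\Lambda=(1+\hat K^*\hat K)^{1/2}$ is bounded above and below. Thus $\log\hat F_N$, like $\log F_N$, is bounded in $L^2$. Their integrals against test functions can be approximated, uniformly in $N$, by averages over finitely many random points. Hence $\kappa_N-\mu_N$ and $\hat\kappa_N-\hat\mu_N$ have the same limits in law.

*The means agree.* Combine Theorem 1, (4) and (18). The functions $\log|\det(c-sK)|$ and $2(\operatorname{Re}t)^2-|t|^2$ are harmonic. So $\mathbb E\mu_N$ is (16) up to a distribution tending to zero. The same holds for $\mathbb E\hat\mu_N$, because

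$$\mathbb E\log|\det\hat Y|^2=\log\det(1+\hat K^*\hat K)+\mathrm{const},$$

and this determinant is determined by the invariants as in Step 4. By (24), all four measures have locally bounded means and are tight.

*No cancellation occurs in the comparison model.* Matrices of corank two have complex codimension four. So almost surely $\operatorname{adj}\hat Y$ never vanishes, and $\hat\kappa_N$ has density

$$\pi^{-1}\inf_{\lambda\in\mathbb C}\|(\hat Y^{-1})'+\lambda\hat Y^{-1}\|_2^2\,/\,\|\hat Y^{-1}\|_2^2 .$$

At a fixed point write $\hat Y'=(J_3D_1+J_4D_2)\Lambda$. Here $J_4$ is Ginibre and independent of $J_3$, and $\|D_i\|_2\le\|\hat K'\|_2\le C$. The density is at most

$$C+C\inf_\lambda\|J_3^{-1}J_4D_2J_3^{-1}-\lambda J_3^{-1}\|_2^2\,/\,\|J_3^{-1}\|_2^2 .$$

Write $J_3=\sum\sigma_iw_iv_i^*$ with increasing $\sigma_i$, and let $h_{ij}=w_i^*J_4D_2v_j$. Choosing $\lambda=h_{11}/\sigma_1$ bounds the numerator by

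$$2\sum_{(i,j)\ne(1,1)}\frac{|h_{ij}|^2}{\sigma_i^2\sigma_j^2}+2\sum_{i\ge2}\frac{|h_{11}|^2}{\sigma_1^2\sigma_i^2}.$$

Given the $\sigma_i$, each $v_j$ is uniform on the sphere, so $|h_{ij}|^2$ is $O(1/r)$ in $L^{3/2}$. The ratio thus has conditional $L^{3/2}$ norm at most $Cr^{-1}\sum_{i\ge2}\sigma_i^{-2}$.

By interlacing, this sum is at most $\operatorname{Tr}(J_-^*J_-)^{-1}$, where $J_-$ is $J_3$ with one column removed. Each diagonal entry of that inverse is the reciprocal of a Gamma variable of shape two, which lies in $L^{3/2}$. Hence the density of $\hat\kappa_N$ is bounded in $L^{3/2}$. Every limit $\hat\kappa$ is absolutely continuous, and by (24) the masses of $\hat\mu_N$ on compact sets are uniformly integrable.

*Conclusion.* Take subsequential limits $(\kappa,\mu)$ and $(\hat\kappa,\hat\mu)$. Since $\hat\mu$ is atomic, it is the negative part of $\hat\kappa-\hat\mu$. Therefore

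$$\mu\ \ge\ (\kappa-\mu)_-\ \overset{d}{=}\ \hat\mu .$$

Fatou's lemma gives $\mathbb E\mu\le\lim\mathbb E\mu_N=\mathbb E\hat\mu$. So the inequality is an equality almost surely, which proves (a).

If the invariants converge, the Proposition shows that the law of $\kappa-\mu$ does not depend on the subsequence and is determined by their limits. This proves (b). ∎

### 3.3. Proof of the Corollary

Rescale so that $\pi\rho=1$, and put $D=sBG^{1/2}$. Then

$$K(\zeta)=\zeta\dot K(1+\zeta D)^{-1},\qquad t(\zeta)=\zeta\dot t-\frac{\zeta^2}{\sqrt g}\operatorname{Tr}\big[s\dot K(1+\zeta D)^{-1}Dc\big]. \tag{25}$$

By (17), $\|\dot K\|$ and $\|D\|$ tend to zero, and $\|Dc\|_2\le\sqrt u\|BG\|_2=o(\sqrt g)$. So the first invariant tends to $\bar\zeta_1\zeta_2$ and the others tend to zero. These are also the limits for $A(\zeta)=-\zeta I$, that is, for the Ginibre matrix. Theorem 2(b) gives the first claim.

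For the marks, note that $o_j=\lim_{\zeta\to\zeta_j}|\zeta-\zeta_j|^2F_N(\zeta)$. On a fixed disc, let $h_N=F_N\prod_j|\zeta-\zeta_j|^2$, with the product over the eigenvalues in the disc. This is the squared norm of a holomorphic vector function. Its logarithm is subharmonic and has tight $L^1$ norm. The submean inequality and Cauchy's estimate show that $h_N$ is tight for locally uniform convergence.

Along convergent subsequences, $\log h_N$ also converges locally in $L^1$. The limiting points are simple and are the negative part of (24). Thus the points and their marks converge to measurable functions of the limiting field $F$. The law of this field is fixed by its finite-dimensional distributions, and so is the same as for $J$.

Finally, (17) and Step 1 show that, as quadratic forms, $C_R$ and $C_L$ change by factors $1+o(1)$ across the disc. Under the additional assumptions, apply (5) with $h(x)=(\|x\|^2-1)^2$. It gives $\|\psi_j\|^2=(1+o(1))\|R\psi_j\|^2\operatorname{Tr}C_R$ in probability for all eigenvalues in the disc. The same argument applies to $\varphi_j$. ∎

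### 3.4. Two examples

The second condition in (17) holds whenever $\|B\|^2=o(u\rho)$. Suppose that $\|M\|$ and $|z_0|$ are bounded, and that the singular values of $N^{1/4}L$ and $N^{1/4}R$ are bounded above and below. Then $\|B\|^2\le CN$ and $\rho\ge u/C$, while $\|C_R\|/\operatorname{Tr}C_R$ and $\|C_L\|/\operatorname{Tr}C_L$ are $O(1/u)$. All conclusions of the Corollary hold as soon as $u\gg\sqrt N$. For $J/\sqrt N$ this is the full range up to the edge scale.

Large $g$ alone does not imply Ginibre statistics. Every pair $A,B$ with $B$ invertible comes from (1), with $L=I$, $R=-B^{-1}$, $M=AR$ and $z_0=0$. Let $N=2n$ and $A=0_n\oplus\alpha I_n$, so that $g\ge n$. Take $\alpha$ very large. Take $BG^{1/2}$ invertible and very close to the shift that sends $e_{n+j}$ to $-j^{-1/2}e_{n+j-1}$, for $1\le j\le n$, and annihilates the other basis vectors. By (25), $t$ is then negligible and $K$ is arbitrarily close to

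$$\hat K(\zeta)=-e_n\sum_{j=1}^n\frac{\zeta^j}{\sqrt{j!}}\,e_{n+j}^* .$$

The entries of $-J_1^{-1}J_2e_n$ are distributed as $a_j/a_0$, with independent standard complex Gaussians $a_j$. By Theorem 2, the eigenvalues converge to the zeros of the Gaussian entire function $\sum_{j\ge0}a_j\zeta^j/\sqrt{j!}$.

## 4. Models with $M=0$

Let $M=0$ and $z_0\ne0$, and let $\sigma_j$ now denote the singular values of $RL$. Then

$$q_j=\frac{u\sigma_j^2}{u\sigma_j^2+|z_0|^2},\qquad \pi\rho|z_0|^2=n_*+\frac{n_*^2}g,\qquad n_*:=\sum_jq_j(1-q_j).$$

Assume $g\to\infty$. Along subsequences there are only two cases.

If $n_*\to\infty$, then (17) holds, because its left side is at most $(2+n_*/g)/|z_0|^2$. The statistics are those of the Ginibre ensemble.

If $n_*$ is bounded, put $\lambda=z/z_0=1+\zeta$. Then $K$ is diagonal, with entries

$$K_j=\frac{\sqrt{q_j(1-q_j)}\,(\lambda-1)}{q_j+(1-q_j)\lambda},$$

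and $t\to0$. Theorem 2 applies on $\lambda\in\mathbb C\setminus(-\infty,0]$, with $\hat K=K$. Undoing the rotation (7) shows that the eigenvalues there behave as those of $\sqrt u\,LJ_2^{-1}J_1R$. Their density in the variable $\lambda$ is asymptotically

$$\frac1\pi\sum_j\frac{q_j(1-q_j)}{\big(q_j+(1-q_j)|\lambda|^2\big)^2}. \tag{26}$$

We apply this to the non-Hermitian version of the random model in [1]:

$$H=N^{-1/2}WJW,\qquad z_0=1.$$

The diagonal entries $w_j$ of $W$ are independent centred real Gaussians of standard deviation $N^\gamma$, with $\gamma>0$. We condition on $W$.

With $\theta=u/N$, equation (2) reads $N^{-1}\sum w_j^4/(1+\theta w_j^4)=1$. Hence $\theta\to1$ and $g/N\to1$ in probability. Moreover,

$$q_j=\frac{\theta w_j^4}{1+\theta w_j^4},\qquad (C_R)_{jj}=(C_L)_{jj}=\frac{N^{-1/2}w_j^2}{1+\theta w_j^4}.$$

**For $0<\gamma<1$,** the law of large numbers gives $n_*\asymp N^{1-\gamma}$, so the eigenvalues have Ginibre statistics. The correction in (6) vanishes, $\|\psi\|^2/\operatorname{Tr}C_R\to1$, and

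$$\frac{\sum_n\langle|\psi_n|^{2p}\rangle_{z_0}}{(\operatorname{Tr}C_R)^p}\asymp N^{-(1-\gamma)(p-1)} .$$

The fractal dimension is $1-\gamma$, the value found in [1] for the Hermitian model. The squared condition numbers are of order $N^{1-\gamma}$.

**For $\gamma=1$,** the $w_j$ converge to a Poisson process $\mathcal W$ of intensity $(2\pi)^{-1/2}$. The invariants converge jointly with it, because $|K_j|^2=O(w_j^{-4})$. Given $\mathcal W$, the limiting eigenvalue process on the slit plane has density

$$\frac1\pi\sum_{w\in\mathcal W}\frac{w^4}{(w^4+|z|^2)^2}.$$

This is not constant, so the process is not Ginibre. By (5), an eigenvector at $z=1$ has intensities proportional to $|\xi_w|^2w^2/(1+w^4)$. Here the Gaussian law of $\xi$ is biased by $\sum_w|\xi_w|^2w^4/(1+w^4)^2$. The intensities are summable, so the eigenvector is localized, with a power-law tail.

**For $\gamma>1$,** we have $n_*\to0$. With probability tending to one there is no eigenvalue in $|z-1|\le1/2$.

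The second case also arises without tuning. For $w_j=e^{-\alpha j}$ with fixed $\alpha>0$, the ratios $q_j/(1-q_j)$ form a geometric sequence. Thus $n_*$ is bounded at every $z_0$, and (26) applies wherever $g\to\infty$.

## 5. Conclusions

For complex Gaussian noise and large $g$, the structure of $M+LJR$ enters the law of an eigenvector only through a covariance and a quadratic bias. In windows where $K$ and $t$ stay bounded, it enters the eigenvalue process only through the traces (14). Ginibre statistics are one member of the resulting family, and (17) is a sufficient condition for them.

We have not treated bounded $g$, which includes the spectral edge. Real and non-Gaussian matrices $J$ also remain open here, because the proofs use the complex Gaussian law through the Kac–Rice formula and the duality below.

## Appendix A. Averaged products of determinants

We prove Lemma 1. We use that $\det(1+X)$ and $e^{-\operatorname{Tr}X}\det(1+X)$ are bounded and Lipschitz on bounded sets of the trace norm and the Hilbert–Schmidt norm respectively, uniformly in the dimension [20].

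Write the determinants as Grassmann integrals over vectors $\chi_a,\vartheta_b$. Averaging over $J$ produces $\exp[-\sum_{ab}(\bar\chi_a\vartheta_b)(\bar\vartheta_b\chi_a)]$. Linearizing this with a $k\times k$ Ginibre matrix $Q$ gives the duality [15, 16]

$$\mathbb E\prod_a\det(J+A_a)\overline{\det(J+A'_a)}=\mathbb E_Q\det\begin{pmatrix}\mathbf A&-Q\\Q^*&\mathbf A'^*\end{pmatrix}.$$

Substitute

$$A_a/\sqrt u=(s+cK_a)(c-sK_a)^{-1}=(c-K_as)^{-1}(s+K_ac),$$

and use $\det(c-sK)=\det(c-Ks)$. The average in Lemma 1 becomes $\mathbb E_Q\mathcal D$, where

$$\mathcal D=\det\big[s+c\mathcal Q+(c-s\mathcal Q)\mathcal K\big],\qquad \mathcal Q=\frac1{\sqrt u}\begin{pmatrix}0&-Q\\Q^*&0\end{pmatrix},\qquad \mathcal K=\mathbf K\oplus\mathbf K'^* .$$

By continuity this holds for all $K_a,K'_a$.

Write $Q=\sqrt u\,U^*(1+Z)^{1/2}$. Then $U$ is Haar distributed and independent of $Z$. The density of $Z$ on $Z>-1$ is $\mathrm{const}_k\,u^{k^2}e^{-ku-u\operatorname{Tr}Z}$, with constant one for $k=1$.

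*Near the saddle.* Put $\mathcal Z=-\mathcal Q^2-1=U^*ZU\oplus Z$. Then

$$\mathcal D=\det(1+Z\otimes q)\,\det\big[1-(1+q\mathcal Z)^{-1}(\mathcal Q+S\mathcal Z)\mathcal K\big].$$

Let $Z=V/\sqrt g$ with $V$ bounded. The first factor times $e^{-u\operatorname{Tr}Z}$ tends to $e^{-\operatorname{Tr}V^2/2}$.

In the second factor, the subtracted matrix differs from its value at $Z=0$ by $O(g^{-1/2})$ in Hilbert–Schmidt norm. Its part containing $\mathcal Q$ is block off-diagonal. Since $\|q\|_2=\sqrt g$, its trace is $\operatorname{Tr}V(U\mathbf tU^*+\mathbf t'^*)+O(g^{-1/2})$. Hence

$$\mathcal De^{-u\operatorname{Tr}Z}=e^{-\frac12\operatorname{Tr}V^2-\operatorname{Tr}V(U\mathbf tU^*+\mathbf t'^*)}\det(1+\mathbf K'^*U\mathbf KU^*)+o(1).$$

Integration over $V$ gives the lemma, provided we have an integrable bound.

*An integrable bound.* Let $z_l$ be the eigenvalues of $Z$. Use a singular value decomposition of $Q$ to diagonalize $\mathcal Q$, whose eigenvalues are $\pm i\sqrt{1+z_l}$. In this basis the rows $(j,l,+)$ and $(j,l,-)$ of $\mathcal K$ have the same diagonal entry $\kappa_{jl}$. Let $h_{jl}$ be the mean of their squared norms. Then

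$$|\kappa_{jl}|^2\le h_{jl},\qquad \sum_jh_{jl}\le C,\qquad \Big|\sum_jS_j\kappa_{jl}\Big|\le C\sqrt g .$$

Hadamard's inequality and the arithmetic–geometric mean inequality for each pair of rows give $|\mathcal D|\le\prod_{j,l}(1+y_{jl})$, with

$$y_{jl}=q_jz_l-2z_lS_j\operatorname{Re}\kappa_{jl}+(1+s_j^2z_l)h_{jl}\ \ge-1 .$$

Let $\ell(y)=\frac14\min(y^2,|y|)$, so that $\log(1+y)\le y-\ell(y)$. Since $2S_j|\kappa_{jl}|\le q_j/2+2h_{jl}$, we have

$$q_j|z_l|/2\le|y_{jl}|+(1+3|z_l|)h_{jl}.$$

Use $\ell(a+b)\le4\ell(a)+4\ell(b)$ and $\ell(q_jz/2)\ge q_j^2\ell(z)/4$. They give

$$\sum_j\ell(y_{jl})\ge g\,\ell(z_l)/16-C(1+|z_l|).$$

Therefore

$$|\mathcal D|\,e^{-u\operatorname{Tr}Z}\le\prod_l\exp\big[C+C\sqrt g\,|z_l|-g\,\ell(z_l)/16\big].$$

For large $g$ this is at most $C'e^{-\|V\|_2}$, and dominated convergence applies. ∎

## Appendix B. Gaussian estimates

We prove Lemma 2.

(a) The matrix $\Xi_0$ is a sum of independent centred terms with coefficients $q_j/\sqrt g$. Their squares sum to one and their maximum tends to zero. The limit law follows from the central limit theorem.

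For the second claim, use the Gaussian covariance identity. It expresses the covariance as an average of scalar products of the two gradients, evaluated at correlated copies $\xi,\xi'$. Each product is bounded by

$$C\,\|\nabla h(T\xi)\|\,\|Tq\xi'\|_2/\sqrt g,$$

whose mean is $O(g^{-1/2})$.

(b) Diagonalize $\Lambda$, with eigenvalues $\lambda_i$. Then $e^{i\mathfrak q}$ is a product of independent factors of modulus one. The mean of the $i$-th factor has modulus at most $(1+\lambda_i^2)^{-1/2}$.

For large $g$, split the coordinates into $d+1$ groups, each consisting of $m$ subgroups with $\sum\lambda_i^2\ge c\theta^2$. The mean of the product over any one group is then at most $(1+c\theta^2)^{-m/2}$ in modulus.

Let $\mathbb E_j$ average over the $j$-th group. Every monomial of $\mathcal P$ misses some group, so $\prod_j(1-\mathbb E_j)\mathcal P=0$. Thus $\mathcal P$ is a signed sum of $2^{d+1}-1$ terms. Each term is independent of some group and has $L^1$ norm at most $\mathbb E|\mathcal P|$. Averaging first over that group proves the bound. ∎
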